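# ON THE LIMIT OF THE ERGODIC PEACEMAN-RACHFORD METHOD AND THE SHARP HARDNESS OF LOCATING IT IN LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The ergodic sequence of the Peaceman-Rachford (PR) method converges on every solvable linear program (LP). Fejér monotonicity confines its limit to an explicit set of solutions, which we call the Fejér region. We show that this information is sharp for the method without restarts, even on LPs with a bounded error-bound constant.

Prescribe any rational polytope as the optimal face, with the solution nearest to the initial point in its relative interior. Every point of the Fejér region is then, up to any fixed accuracy, the limit on a family of LPs of bounded dimension and conditioning. On this family, the ergodic sequence first approaches the nearest solution at the rate $O(1/k)$ for a number of iterations exponential in the input length. When the dimension may grow, the threshold accuracy for locating the limit in polynomial time is exactly the circumradius of the Fejér region, unless P = NP.

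In particular, let $R_0$ be the initial distance to the solution set. Accuracy $R_0$ is attainable in polynomial time, whereas accuracy $(1-\varepsilon)R_0$ is NP-hard, with an error-bound constant depending only on $\varepsilon$. On the same LPs, every fixed relaxation factor below two gives linear convergence at a dimension-free rate.

## 1 INTRODUCTION

We ask which solution the ergodic Peaceman-Rachford (PR) method selects for the linear program (LP)

$$\min_{x\in\mathbb R^n}\ \langle c,x\rangle\quad\text{s.t.}\quad Ax=b,\ \ x\ge0, \tag{1}$$

and its dual

$$\min_{y,z}\ -\langle b,y\rangle\quad\text{s.t.}\quad A^*y+z=c,\ \ z\ge0. \tag{2}$$

Write $w=(y,z,x)$, and let $\Omega$ be the set of Karush–Kuhn–Tucker (KKT) points. An *instance* consists of rational data $(A,b,c)$ with $AA^*=I$ and $\Omega\neq\emptyset$, together with a rational initial point $w^0$.

Our starting point is the paper *On the ergodic convergence properties of the Peaceman-Rachford method and their applications in solving linear programming*, cited below as [EPR]; see also Chen et al. (2025a). Algorithm 1 is the preconditioned alternating direction method of multipliers (pADMM) of [EPR] with penalty parameter one. Its semi-proximal operator $\lambda_1(AA^*)I-AA^*$ vanishes because $AA^*=I$. Lower bounds in this setting therefore apply to the larger class treated there. The choices $\rho=1$ and $\rho=2$ give the Douglas-Rachford and PR methods.

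---

**Algorithm 1** The ergodic pADMM for (1)–(2)

---

1: **Input:** an instance and a relaxation factor $\rho\in(0,2]$.

2: **for** $k=0,1,\dots$ **do**

3: Step 1. $\bar z^k=(c-A^*y^k-x^k)_+$;

4: Step 2. $\bar x^k=x^k+A^*y^k+\bar z^k-c$;

5: Step 3. $\bar y^k=b-A(\bar x^k+\bar z^k-c)$;

6: Step 4. $w^{k+1}=(1-\rho)w^k+\rho\bar w^k$;

7: **Output:** $\bar w_a^k=\frac1{k+1}\sum_{t=0}^k\bar w^t$.

---

Corollary 2.1 of [EPR] shows that $\bar w_a^k$ converges to a point $w^\infty\in\Omega$, including in the previously open case $\rho=2$. That paper also bounds the objective error and the infeasibility by $O(1/k)$, with constants that favor $\rho=2$. It gives no rate for $\bar w_a^k-w^\infty$ and does not identify $w^\infty$.

One might expect both to be available for well-conditioned LPs. For $\rho<2$, an error bound gives linear convergence (see, e.g., Han et al., 2018). For an affine nonexpansive map, the ergodic limit is the nearest fixed point. Halpern's iteration selects the nearest fixed point in general (Wittmann, 1992), and the Halpern and ergodic PR methods agree when the active sets stay fixed (Chen et al., 2025b).

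Earlier lower bounds for these methods concern other quantities. Davis & Yin (2016) showed that the ergodic objective bounds are tight up to constants. Chen et al. (2026) constructed horizon-dependent LPs on which ergodic linearized ADMM has KKT residual and distance to the solution set of order $k^{-1/2}$. In infinite dimensions, the means in Baillon's (1975) theorem need not converge strongly, even for firmly nonexpansive maps (Bauschke & Tung, 2026).

The closest work on solution selection concerns the simplex method. Following Adler et al. (2014), Fearnley & Savani (2015) proved that finding the solution chosen by Dantzig's rule is PSPACE-complete. Chatziafratis et al. (2019) obtained related hardness results for online gradient descent. We prove NP-hardness only, but we determine the exact approximation threshold and keep the conditioning bounded. Our contributions, all for the method without restarts, are these.

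- **The possible limits.** Prescribe a rational polytope as the optimal face, with the nearest solution in its relative interior. Then the closure of the set of possible limits is exactly the region allowed by Fejér's inequality.
- **The rate.** At $\rho=2$, there is no rate of convergence to $w^\infty$ in terms of the dimension, the error-bound constant and the initial distance. As $\rho\uparrow2$, the best constant in an $O(1/k)$ bound has order $1/(2-\rho)$.
- **The approximation threshold.** Unless P = NP, the threshold accuracy for locating $w^\infty$ in polynomial time is the circumradius of that region. Over all instances, the trivial guarantee of the nearest solution cannot be improved by any constant factor.

Section 2 states these results, and Section 3 gives the construction behind them. Section 4 concludes. The proofs are in the appendices.

**Notation.** Positive parts, absolute values and inequalities between vectors are coordinatewise. The seminorm of [EPR] is here $\|w\|_{\mathcal M}=\|x+A^*y\|$, with distance function $\operatorname{dist}_{\mathcal M}$. We let $w^*$ be the KKT point nearest to $w^0$ in this seminorm and put $R_0=\|w^0-w^*\|_{\mathcal M}$. The result of applying Steps 1–3 to $w$ is $\bar w$. The rotation of $\mathbb R^2$ through the angle $\gamma$ is $\mathsf R(\gamma)$, and $Z=\operatorname{diag}(1,-1)$, so that $Z\mathsf R(\gamma)Z=\mathsf R(\gamma)^*$. The matrix $\mathsf R(2\arctan a)$ is rational when $a$ is. The circumradius of a compact set $X$ is $\operatorname{rad}X=\min_s\max_{p\in X}\|p-s\|$. NP-hardness refers to polynomial-time Turing reductions.

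## 2 THE LIMIT OF THE ERGODIC SEQUENCE

We first record what standard arguments give, and then show that those conclusions are sharp.

### 2.1 THE FEJÉR REGION AND WELL-CONDITIONED INSTANCES

**Definition 2.1.** *The Fejér region of an instance is*

$$\mathcal F=\{w\in\Omega:\ \|w-w'\|_{\mathcal M}\le\|w^0-w'\|_{\mathcal M}\ \text{ for all }w'\in\Omega\}.$$

*For $\kappa\ge1$, the instance is $\kappa$-conditioned if*

$$\operatorname{dist}_{\mathcal M}(w,\Omega)\le\kappa\|w-\bar w\|_{\mathcal M}\quad\text{whenever }\|w-w^*\|_{\mathcal M}\le R_0.$$

This is the usual error bound, imposed on a ball that contains all iterates.

**Proposition 2.1.** *For every instance and every $\rho\in(0,2]$, we have $w^\infty\in\mathcal F$. If the instance is $\kappa$-conditioned and $\rho<2$, then for all $k\geq 0$,*

$$\|\bar w^k-w^\infty\|_{\mathcal M}\le2R_0\Big(1-\frac{\rho(2-\rho)}{\kappa^2}\Big)^{k/2},\qquad \|\bar w_a^k-w^\infty\|_{\mathcal M}\le\frac{4\kappa^2R_0}{\rho(2-\rho)(k+1)}. \tag{3}$$

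To test whether $\mathcal F$ is the right set, we fix the solution set and the position of $w^0$ relative to it. From now on, $S\subset\mathbb R^d$ is a rational polytope with $0$ in its interior.

**Definition 2.2.** *An instance has shape $S$ if there is a rational matrix $\iota$ with $\iota^*\iota=I_d$ such that the points $w(s)=w^*+(0,0,\iota s)$ satisfy*

$$\Omega=\{w(s):s\in S\},\qquad\|w^0-w(s)\|_{\mathcal M}^2=1+\|s\|^2\quad(s\in\mathbb R^d).$$

*We then define $s^\infty$ by $w^\infty=w(s^\infty)$. An algorithm that receives such an instance also receives $w^*$ and $\iota$.*

In such an instance the dual solution is unique, the primal optimal face is congruent to $S$, and $R_0=1$. The Fejér region corresponds to

$$\Phi(S)=\{p\in S:\ \|p\|^2-2\langle p,s\rangle\le1\ \text{ for all }s\in S\}. \tag{4}$$

This set is compact and convex, and it has $0$ in its interior. Its rational interior points are therefore dense in it.

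### 2.2 DELAYED CONVERGENCE TO ANY POINT OF THE FEJÉR REGION

**Theorem 2.1.** *Let $p\in\Phi(S)$ and $\varepsilon\in(0,1]$. There are $n$, $\kappa$ and $c_0\in(0,1]$, depending only on $(S,p,\varepsilon)$, with the following property. For every integer $N\ge2$, there is a $\kappa$-conditioned instance of shape $S$, with $n$ variables and encoding length $O(\log N)$, such that for every $\rho\in[2-c_0/N,\,2]$:*

*(a) $\|\bar w_a^k-w^*\|_{\mathcal M}\le4/(k+1)$ for all $k\le N$;*

*(b) $\|s^\infty-p\|\le\varepsilon$, and $\|w^k-w(p)\|_{\mathcal M}\le\varepsilon$ for all large $k$.*

The ergodic sequence thus appears to converge to the nearest solution for exponentially many iterations, and then moves to the prescribed one.

**Corollary 2.1.** *There are absolute constants $n,\kappa,c_1>0$ such that the following hold on the class of $\kappa$-conditioned instances with $n$ variables and $R_0=1$.*

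*(a) For $\rho=2$ and each $k\ge31$, some instance has $\|\bar w_a^k-w^\infty\|_{\mathcal M}\ge1/4$.*

*(b) For all $\rho<2$ sufficiently close to $2$,*

$$\frac{c_1}{2-\rho}\ \le\ \sup_{\text{instances}}\ \sup_{k\ge0}\ (k+1)\|\bar w_a^k-w^\infty\|_{\mathcal M}\ \le\ \frac{4\kappa^2}{\rho(2-\rho)}.$$

**Remark 2.1.** These examples also show that one constant in [EPR] must be enlarged. Its Proposition 2.2(b) bounds the enlargement parameter $\bar\varepsilon_a^k$ by $R_0^2/(2\rho(k+1))$. At $\rho=2$, the telescoping in its equation (23) is exact:

$$4(k+1)\bar\varepsilon_a^k=\|w^0-\bar w_a^k\|_{\mathcal M}^2-\|w^{k+1}-\bar w_a^k\|_{\mathcal M}^2.$$

Take $S=[-\frac12,\frac12]$, $p=\frac12$ and $\varepsilon=\frac18$ in Theorem 2.1. The lower limit of the right side is at least $1+\frac9{64}-\frac1{16}>R_0^2$. The argument in [EPR] does prove the bound with $4R_0^2$ in place of $R_0^2$, so its convergence theorem and complexity orders are unaffected.

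### 2.3 THE COMPLEXITY OF LOCATING THE LIMIT

A long delay does not rule out a faster way to predict the limit. The next theorem shows that it is hard even to eliminate one candidate from a fixed list.

**Theorem 2.2.** *Let $\varepsilon>0$ and $K\ge2$, and let $p_1,\dots,p_K\in\Phi(S)$ have pairwise distances greater than $2\varepsilon$. There is a constant $\kappa$ for which the following task is NP-hard: given a $\kappa$-conditioned instance of shape $S$, find an index $j$ with $\|s^\infty-p_j\|>\varepsilon$, where $s^\infty$ is the limit for $\rho=2$.*

We say that an algorithm *locates the limit within $r$* if it returns a rational point $\hat w$ with $\|\hat w-w^\infty\|_{\mathcal M}\le r$.

**Corollary 2.2.** *Let $\rho=2$.*

*(a) If $r>\operatorname{rad}\Phi(S)$, the limit can be located within $r$ in polynomial time on all instances of shape $S$. If $0\le r<\operatorname{rad}\Phi(S)$, this is NP-hard, even on $\kappa$-conditioned instances of shape $S$, for some $\kappa=\kappa(S,r)$.*

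*(b) The limit can be located within $R_0$ in polynomial time on all instances. For every $\varepsilon\in(0,1)$, locating it within $(1-\varepsilon)R_0$ is NP-hard, even on $\kappa$-conditioned instances, for some $\kappa=\kappa(\varepsilon)$.*

For example, $\operatorname{rad}\Phi([-a,a])=\min\{a,\sqrt{1+a^2}-a\}$. For $a=\frac12$, the optimal face is a segment, and it is NP-hard to tell which end the limit is near. In contrast, for fixed $\kappa$ and fixed $\rho<2$, the bound (3) locates the corresponding limit within $\delta R_0$ in $O(\log(1/\delta))$ iterations.

**Remark 2.2.** The initial points are not exceptional. By nonexpansiveness, moving $w^0$ by $\delta$ in the seminorm moves the limit by at most $\delta$. Our instances have $y^0=0$, and $z^0$ does not affect the output. Translating $x$ therefore gives the same results for a start at the origin, with nonzero lower bounds on $x$ as allowed in [EPR].

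## 3 A CONSTRUCTION OF LPS WITH PRESCRIBED LIMITS

At $\rho=2$, an oscillation that changes no active set is never damped. We use such an oscillation to run through all assignments of a constraint system. A good assignment triggers small reflections, which gradually convert the oscillation into a displacement along the optimal face. The error bound remains good because the relevant eigenvalues are close to $-1$.

### 3.1 THE PR METHOD AS A FOLDED ROTATION

Let $V$ be a rational orthogonal matrix, and let $D\ne I$ be a diagonal matrix with diagonal entries $\pm1$ and $DVD=V^*$. Let $\theta$ be a rational vector with positive entries. Take for $A$ the rows of $V$ with indices in $\{j:D_{jj}=-1\}$, and set

$$x^\circ=\tfrac12(I+D)\theta,\qquad c=\tfrac12(I-D)\theta,\qquad b=Ax^\circ. \tag{5}$$

Then $AA^*=I$. Define

$$v(w)=\theta-D(x+A^*y-c),\qquad\varphi(v)=\theta-|\theta-v|,\qquad W=V^2,\qquad G=W\circ\varphi.$$

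Note that $\|v(w)-v(w')\|=\|w-w'\|_{\mathcal M}$. The map $\varphi$ *folds* each coordinate at its threshold $\theta_j$. It is nonexpansive, fixes every $v\le\theta$, and satisfies $\varphi(v)\le\theta$. If $0<\theta_0\le\min_j\theta_j$, then

$$\|v\|^2-\|\varphi(v)\|^2=4\sum_j\theta_j(v_j-\theta_j)_+\ \ge\ 2\theta_0\|v-\varphi(v)\|. \tag{6}$$

Estimates of this type go back to the reflection method of Motzkin & Schoenberg (1954).

**Proposition 3.1.** *For the LP (5), the following hold.*

*(a) $v(\bar w)=\frac12\big(v(w)+Gv(w)\big)$. Hence $v^k=v(w^k)$ satisfies $v^{k+1}=(1-\frac\rho2)v^k+\frac\rho2Gv^k$.*

*(b) The map $v(\cdot)$ is a bijection from $\Omega$ onto $\operatorname{Fix}G=\{v:Wv=v,\ v\le\theta\}$. A fixed point with $Dv=Vv=v$ corresponds to $(0,c,x^\circ-v)$.*

*(c) Suppose that $\theta_0\le1$ and that $\|v-Wv\|\ge\operatorname{dist}(v,\ker(I-W))$ for all $v$. Then $\operatorname{dist}(v,\operatorname{Fix}G)\le5\theta_0^{-2}\|v-Gv\|$ whenever $\|v\|\le1$.*

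### 3.2 CLOCKS AND THE TRANSFER TO A TARGET

Fix $K\ge1$ rational *targets* $p_1,\dots,p_K$ in the interior of $\Phi(S)$. Put

$$E_j=-p_j,\qquad m_j=\tfrac12(1-\|p_j\|^2)\ge0\qquad(1\le j\le K).$$

Write $S=\{s:\langle E_j,s\rangle\le1,\ K<j\le J\}$ with rational vectors $E_j$, and let $E$ be the matrix with rows $E_1,\dots,E_J$. By (4),

$$\langle E_j,s\rangle\le m_j\qquad(s\in S,\ j\le K). \tag{7}$$

Let $\beta\le\frac12$ be the reciprocal of an integer, sufficiently small in terms of $S$ and the targets. In this subsection and its proofs, the constants in $O(\cdot)$ depend only on $S$ and the targets.

**Definition 3.1.** *A clock on a coordinate space $\mathbb E$ consists of the following rational data: an orthogonal matrix $V_0$, a diagonal sign matrix $D_0$ with $D_0V_0D_0=V_0^*$, a unit vector $u_0$, and orthonormal vectors $u_1,\dots,u_K$ fixed by $D_0$. We require that $U=V_0^2$ satisfy $\|U+I\|\le\frac12$.*

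*The clock selects $i$ with period $T$ and horizon $H$ if:*

*(C1) $|\langle U^tu_0,u_j\rangle|\le\beta^2$ for all $t\ge0$ and all $j\in\{1,\dots,K\}\setminus\{i\}$;*

*(C2) for some integer $t_0$, we have $\|U^tu_0-u_i\|\le\beta^2$ for all $t\in[0,H]$ with $t\equiv t_0\pmod T$.*

From a clock and an integer $L\ge8$, we build an instance in three steps.

**Padding.** Put $X=\beta^2EE^*\preceq I$ and $C_1=I-\frac12X-\frac12X^2$. Then

$$I-X-C_1^2=\tfrac14X^2(I-X)(3I+X)$$

is rational and positive semidefinite, with norm at most $\|X\|^2$. It equals $C_2C_2^*$ for a rational rectangular matrix $C_2$. Indeed, one can take a rational $LDL^*$ factorization and write each pivot as a sum of rational squares. The $J\times J'$ matrix $C=[C_1,C_2]$ satisfies

$$CC^*+\beta^2EE^*=I,\qquad\|C-[I,0]\|=O(\beta^2). \tag{8}$$

For each $j$ with $K<j\le J'$, append to $\mathbb E$ a plane on which $V_0=\mathsf R(\pi/2)$ and $D_0=Z$. Let $u_j$ be the first coordinate vector of that plane. These new vectors are orthogonal to every $U^tu_0$.

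**Linear part.** Let $\omega=4\arctan(1/L)$, so that $2/L\le\omega\le4/L$. On $\mathbb E\times\mathbb E\times\mathbb R^d$, put

$$V=(\mathsf R(\omega/2)\otimes V_0)\oplus I_d,\qquad D=(-D_0)\oplus D_0\oplus I_d,\qquad v^0=(u_0,0,0).$$

Then $DVD=V^*$ and $W=(\mathsf R(\omega)\otimes U)\oplus I_d$. The slow rotation $\mathsf R(\omega)$ feeds the oscillation from the first block into the second.

**Folds.** For $j\le J$, define

$$h_j=\Big(0,\ \sum_{l=1}^{J'}C_{jl}u_l,\ \beta E_j\Big),\qquad\theta_j=\begin{cases}\beta m_j+\beta^2,&j\le K,\\ \beta,&K<j\le J.\end{cases} \tag{9}$$

These vectors are fixed by $D$, and they are orthonormal by (8). At most $J$ rational Householder reflections, each commuting with $D$, take them to coordinate vectors. In the resulting orthonormal basis, the coordinate along $h_j$ receives the threshold $\theta_j$. All other coordinates receive a fixed integer threshold $\Theta\ge\max\{2,\max_{s\in S}\|s\|\}$.

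We form the LP (5) in this basis and start from $w^0=(0,c,x^\circ-Dv^0)$, so that $v(w^0)=v^0$. We continue to write vectors in the original three blocks. For fixed $S$, targets and $\beta$, the construction takes time polynomial in the encoding lengths of the clock and $L$.

**Proposition 3.2.** *For every clock and every $L\ge8$, this instance is $10\beta^{-4}$-conditioned and has shape $S$, with $v(w(s))=(0,0,s)$.*

The following estimate is the main step.

**Proposition 3.3.** *Suppose that the clock selects $i$ with period $T$ and horizon $H$, where $L\ge4T/\beta^3$ and $H\ge2L/\beta$. Then there is $t_*\le L/\beta$ such that*

$$\|G^{t_*}v^0-(0,0,p_i)\|=O(\sqrt\beta).$$

The proof compares the iterates with a smooth path that slides along the $i$th threshold, as in the sweeping process of Moreau (1977). It does not need to determine when individual folds occur.

### 3.3 A CLOCK THAT TESTS SATISFIABILITY

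**Lemma 3.1.** *Fix $K$ and $\beta$. From Boolean formulas $\psi_1,\dots,\psi_K$, one can compute in polynomial time a clock and an integer $T$, written in binary, with the following property. If $\psi_i$ is the only satisfiable formula, then the clock selects $i$ with period $T$ and horizon $8T/\beta^4$.*

Encoding assignments in the phases of a linear recurrence is a known idea; see Blondel & Portier (2002). Here we also need a gap between almost perfect alignment and almost perfect orthogonality, which we obtain from Håstad (2001).

## 4 CONCLUSION

For the shapes considered here, Fejér's inequality describes the possible limits of the ergodic PR method up to closure. Unless P = NP, it also determines the threshold accuracy for predicting the limit in polynomial time. An error bound yields both a rate and an efficiently computable limit for every fixed $\rho<2$, but it does not do so at $\rho=2$.

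These results concern the selection of one solution among many, so they are consistent with the $O(1/k)$ bounds on objective error and infeasibility. We make no claim about the restarted solver EPR-LP. Our hard instances use matrix entries with polynomially many bits, and we leave open whether the same threshold holds for entries of bounded length.

## REFERENCES

[EPR] On the ergodic convergence properties of the Peaceman-Rachford method and their applications in solving linear programming. Manuscript.

I. Adler, C. Papadimitriou, and A. Rubinstein. On simplex pivoting rules and complexity theory. *IPCO*, 2014.

J.-B. Baillon. Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert. *C. R. Acad. Sci. Paris*, 280, 1975.

H. H. Bauschke and T. T. Tung. Cesàro means of firmly nonexpansive iterates need not converge strongly. arXiv:2605.25491, 2026.

V. D. Blondel and N. Portier. The presence of a zero in an integer linear recurrent sequence is NP-hard to decide. *Linear Algebra Appl.*, 351–352, 2002.

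V. Chatziafratis, T. Roughgarden, and J. R. Wang. On the computational power of online gradient descent. *COLT*, 2019.

K. Chen, D. Sun, Y. Yuan, G. Zhang, and X. Zhao. Peaceman-Rachford splitting method converges ergodically for solving convex optimization problems. arXiv:2501.07807, 2025a.

K. Chen, D. Sun, Y. Yuan, G. Zhang, and X. Zhao. On the relationships among GPU-accelerated first-order methods for solving linear programming. arXiv:2509.23903, 2025b.

K. Chen, D. Sun, Y. Yuan, G. Zhang, and X. Zhao. ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound. arXiv:2608.16610, 2026.

D. Davis and W. Yin. Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering*. Springer, 2016.

J. Fearnley and R. Savani. The complexity of the simplex method. *STOC*, 2015.

D. Han, D. Sun, and L. Zhang. Linear rate convergence of the alternating direction method of multipliers for convex composite programming. *Math. Oper. Res.*, 43(2), 2018.

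J. Håstad. Some optimal inapproximability results. *J. ACM*, 48(4), 2001.

M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 20(5), 1980.

J. J. Moreau. Evolution problem associated with a moving convex set in a Hilbert space. *J. Differential Equations*, 26, 1977.

T. S. Motzkin and I. J. Schoenberg. The relaxation method for linear inequalities. *Canad. J. Math.*, 6, 1954.

M. Ogihara. Polynomial-time membership comparable sets. *SIAM J. Comput.*, 24(5), 1995.

A. L. Selman. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Math. Systems Theory*, 13, 1979.

D. Sun, Y. Yuan, G. Zhang, and X. Zhao. Accelerating preconditioned ADMM via degenerate proximal point mappings. arXiv:2403.18618, 2024.

R. Wittmann. Approximation of fixed points of nonexpansive mappings. *Arch. Math.*, 58, 1992.

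## A PROOFS FOR SECTION 2

The results of Section 3 used here are proved independently in Appendix B.

### A.1 PROOF OF PROPOSITION 2.1

*Proof.* The map $w\mapsto\bar w$ is firmly nonexpansive in the seminorm (Sun et al., 2024, Proposition 2.3). Thus, for $w'\in\Omega$,

$$\begin{aligned}\|\bar w^k-w'\|_{\mathcal M}&\le\|w^k-w'\|_{\mathcal M},\\ \|w^{k+1}-w'\|_{\mathcal M}^2&\le\|w^k-w'\|_{\mathcal M}^2-\rho(2-\rho)\|w^k-\bar w^k\|_{\mathcal M}^2.\end{aligned} \tag{10}$$

Every $\bar w^t$ with $t\ge k$ therefore lies within $\|w^k-w'\|_{\mathcal M}$ of $w'$. Averaging and passing to the limit gives

$$\|w^\infty-w'\|_{\mathcal M}\le\|w^k-w'\|_{\mathcal M}\qquad(k\ge0,\ w'\in\Omega). \tag{11}$$

The case $k=0$ says that $w^\infty\in\mathcal F$.

For the second claim, put $\eta=\rho(2-\rho)/\kappa^2$ and $d_k=\operatorname{dist}_{\mathcal M}(w^k,\Omega)$. By (10), the error bound applies to every iterate, and $d_{k+1}^2\le(1-\eta)d_k^2$. Taking $w'$ nearest to $w^k$ in (10) and (11) gives $\|\bar w^k-w^\infty\|_{\mathcal M}\le2d_k$. This proves the first bound in (3). The second follows from $\sum_{t\ge0}(1-\eta)^{t/2}\le2/\eta$. $\square$

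### A.2 PROOF OF THEOREM 2.1

*Proof.* Take $K=1$ and a rational target $p_1$ in the interior of $\Phi(S)$ with $\|p_1-p\|\le\varepsilon/3$. Choose $\beta$ so that the error in Proposition 3.3 is at most $\varepsilon/3$. Use the clock

$$\mathbb E=\mathbb R^2,\qquad V_0=\mathsf R(\pi/2),\qquad D_0=Z,\qquad u_0=u_1=e_1.$$

It has $U=-I$ and selects $1$ with period $2$ and any horizon. Set $L=8N/\beta^3$ and $c_0=\varepsilon\beta^4/24$. Proposition 3.2 gives the shape and the conditioning. Only $\omega$ depends on $N$, so the dimension is fixed and the encoding length is $O(\log N)$. Note that $\rho\ge1$ and $\|v^k\|\le1$ for all $k$.

(a) We have

$$W^tv^0=(\cos(t\omega)U^tu_0,\ \sin(t\omega)U^tu_0,\ 0).$$

For $t\le N$, this gives $\langle h_j,W^tv^0\rangle\le N\omega\le\beta^2\le\theta_j$. Hence $\varphi$ fixes the convex hull of these points. By induction,

$$v^k=\big((1-\tfrac\rho2)I+\tfrac\rho2W\big)^kv^0\qquad(k\le N+1).$$

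For $k\le N$, the mean $v_a^k$ of $v^0,\dots,v^k$ has third block zero. By (12) below and telescoping,

$$\|v_a^k\|\le\|(I-W)v_a^k\|=\frac{2\|v^0-v^{k+1}\|}{\rho(k+1)}\le\frac4{k+1}.$$

Since $v(\bar w_a^k)=\frac12(I+W)v_a^k$ and $v(w^*)=0$, part (a) follows.

(b) Proposition 3.1(a) gives $\|v^{k+1}-Gv^k\|\le2-\rho$. Since $G$ is nonexpansive, the time $t_*\le8N/\beta^4$ of Proposition 3.3 satisfies

$$\|v^{t_*}-G^{t_*}v^0\|\le(2-\rho)t_*\le\varepsilon/3.$$

Thus $\|w^{t_*}-w(p_1)\|_{\mathcal M}\le2\varepsilon/3$. By (10) and (11), the same bound holds for all later iterates and for $w^\infty$. Adding $\|p_1-p\|\le\varepsilon/3$ proves (b). $\square$

### A.3 PROOF OF COROLLARY 2.1

*Proof.* Apply Theorem 2.1 with $S=[-\frac12,\frac12]$, $p=\frac12\in\Phi(S)$ and $\varepsilon=\frac18$. For $N\ge31$ and $\rho\in[2-c_0/N,2]$,

$$\|\bar w_a^N-w^\infty\|_{\mathcal M}\ge\tfrac38-\tfrac4{N+1}\ge\tfrac14.$$

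This proves (a). Taking $N=\lfloor c_0/(2-\rho)\rfloor$ proves the lower bound in (b) with $c_1=c_0/4$. The upper bound is (3). $\square$

### A.4 PROOF OF THEOREM 2.2

*Proof.* Use as targets rational interior points of $\Phi(S)$ within $\varepsilon/2$ of the $p_j$. Choose $\beta$ so that the error in Proposition 3.3 is at most $\varepsilon/2$, and put $\kappa=10\beta^{-4}$.

Given formulas $\psi_1,\dots,\psi_K$, take the clock of Lemma 3.1 and $L=4T/\beta^3$. This produces, in polynomial time, a $\kappa$-conditioned instance of shape $S$, whichever formulas are satisfiable. If $\psi_i$ is the only satisfiable one, then Proposition 3.3 and (11) give $\|s^\infty-p_i\|\le\varepsilon$.

Let $j$ be any valid answer to the task on this instance. We claim that if some formula is satisfiable, then some formula other than $\psi_j$ is satisfiable. This is clear when at least two are satisfiable. When only $\psi_i$ is, we have just shown that $j\ne i$.

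We finish with the standard pruning argument for selective sets (Selman, 1979; Ogihara, 1995). To decide a formula $\psi$, keep a list of restrictions of $\psi$, initially $\{\psi\}$. For each variable in turn, replace every member by its two restrictions. Then, while the list has at least $K$ members, apply the reduction to $K$ of them and delete the one indicated by the answer.

The list never has more than $2K$ members. It contains a satisfiable formula if and only if $\psi$ is satisfiable. Once all variables are assigned, its members can be evaluated directly. This decides satisfiability with polynomially many calls to the task. $\square$

### A.5 PROOF OF COROLLARY 2.2

*Proof.* (a) If $r>\operatorname{rad}\Phi(S)$, fix a rational point $s$ within $r$ of every point of $\Phi(S)$. By Proposition 2.1, the output $w(s)$ is valid.

Let $r<\operatorname{rad}\Phi(S)$. A sufficiently fine finite rational net $\{p_1,\dots,p_K\}\subset\Phi(S)$ has circumradius $r'>r$. Choose $\varepsilon>0$ smaller than both $r'-r$ and half the least distance between these points. Given $\hat w$ within $r$ of $w^\infty$, put

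$$\hat s=\iota^*\big(\hat x-x^*+A^*(\hat y-y^*)\big).$$

Then $\|\hat s-s^\infty\|\le r$. A point $p_j$ farthest from $\hat s$ satisfies $\|p_j-\hat s\|\ge r'$, and hence $\|p_j-s^\infty\|>\varepsilon$. This solves the task of Theorem 2.2.

(b) The set $\Omega$ is the rational polyhedron given by primal feasibility, dual feasibility and $\langle c,x\rangle=\langle b,y\rangle$. Computing $w^*$ is therefore a convex quadratic program, which is solvable in polynomial time (Kozlov et al., 1980). By (11), $\|w^\infty-w^*\|_{\mathcal M}\le R_0$.

For hardness, take $S=[-\eta,1]^d$ with rational $\eta\in(0,1)$. Each point $(1-\eta)e_j$ lies in $\Phi(S)$, because $(1-\eta)^2+2\eta(1-\eta)\le1$. The mean squared distance from any point to these $d$ points is at least $(1-\eta)^2(1-1/d)$. Hence

$$\operatorname{rad}\Phi(S)\ge(1-\eta)\sqrt{1-1/d}>1-\varepsilon$$

for suitable $\eta$ and $d$ depending only on $\varepsilon$. Part (a) applies, with $R_0=1$. $\square$

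## B PROOFS FOR SECTION 3

### B.1 PROOF OF PROPOSITION 3.1

*Proof.* (a) Put $v=v(w)$ and $\xi=x+A^*y-c=D(\theta-v)$. Then $|\xi|=\theta-\varphi(v)$. Since $x^\circ+c=\theta$, Steps 1–3 give

$$\bar z=(-\xi)_+,\qquad\bar x=\xi_+,\qquad\bar y=A(\theta-|\xi|)=A\varphi(v).$$

Let $\bar\xi=\bar x+A^*\bar y-c$. We have $\theta-2c=D\theta$ and $I-2A^*A=V^*DV=DW$. Therefore

$$2\bar\xi-\xi=|\xi|+2A^*A\varphi(v)-2c=D\big(\theta-W\varphi(v)\big).$$

This says that $2v(\bar w)-v=Gv$. The recursion follows from Step 4, since $v(\cdot)$ is affine.

(b) If $Gv=v$, then $\|\varphi(v)\|=\|v\|$, so (6) gives $\varphi(v)=v$. This yields the description of $\operatorname{Fix}G$.

A KKT point satisfies $\bar w=w$, and $\bar w$ depends only on $v(w)$. Hence $v(\cdot)$ maps $\Omega$ injectively into $\operatorname{Fix}G$.

Conversely, let $v\in\operatorname{Fix}G$ and choose $w$ with $v(w)=v$. Then $\bar\xi=\xi=\bar x-\bar z$, which means that $A^*\bar y+\bar z=c$. Step 3 and $AA^*=I$ now give $A\bar x=b$. Since $\bar x$ and $\bar z$ are nonnegative and complementary, $\bar w$ is a KKT point with $v(\bar w)=v$.

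If also $Dv=Vv=v$, then $v$ and $Vv$ vanish on $\{j:D_{jj}=-1\}$. The formulas in (a) give $\bar x=x^\circ-v$, $\bar z=c$ and $\bar y=Av=0$.

(c) Put $r=\|v-Gv\|$. Since $\|v\|^2-\|Gv\|^2\le2r$, inequality (6) gives $\|v-\varphi(v)\|\le r/\theta_0$. Hence $\|v-Wv\|\le2r/\theta_0$.

Let $v'$ be the projection of $v$ onto $\ker(I-W)$. Then $\|v'\|\le1$ and $\|v-v'\|\le2r/\theta_0$. Since $\varphi(v)\le\theta$, we have $v'_j\le\theta_j+e$ for all $j$, where $e=3r/\theta_0$. The point $v''=\theta_0v'/(\theta_0+e)$ satisfies $v''\le\theta$, so it is fixed by $G$. Finally,

$$\|v-v''\|\le\frac{2r}{\theta_0}+\frac e{\theta_0}\le\frac{5r}{\theta_0^2}.\qquad\square$$

### B.2 PROOF OF PROPOSITION 3.2

*Proof.* We have $\|\mathsf R(\omega)\otimes U+I\|\le\omega+\frac12\le1$. Consequently,

$$\|(I-W)(a,a',s)\|\ge\|(a,a')\|\qquad(a,a'\in\mathbb E,\ s\in\mathbb R^d). \tag{12}$$

Thus $\ker(I-W)$ consists of the vectors $(0,0,s)$. For such a vector, the threshold inequalities with $K<j\le J$ say exactly that $s\in S$. The remaining ones then follow from (7) and the choice of $\Theta$. Hence $\operatorname{Fix}G=\{0\}\times\{0\}\times S$.

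These vectors are fixed by $D$ and $V$, and they are orthogonal to the unit vector $v^0$. Proposition 3.1(b) therefore gives the shape $S$, where $\iota s$ is the coordinate vector of $-(0,0,s)$ in the chosen basis.

All thresholds are at least $\beta^2$, and $\|v-Gv\|=2\|w-\bar w\|_{\mathcal M}$ for $v=v(w)$. Proposition 3.1(c), with (12) and $\theta_0=\beta^2$, gives $\kappa=10\beta^{-4}$. $\square$

### B.3 PROOF OF PROPOSITION 3.3

*Proof.* Write $p=p_i$, $m=m_i$ and $v^t=G^tv^0$. We have $\|v^t\|\le1$ and $T\omega\le\beta^3$. Factor $W=B\widehat U$ into the commuting orthogonal maps

$$B=(\mathsf R(\omega)\otimes I)\oplus I_d,\qquad\widehat U=U\oplus U\oplus I_d.$$

With $\Gamma(a,a',s)=(-a',a,0)$, we have $\|B-I\|\le\omega$ and $\|B-I-\omega\Gamma\|\le\omega^2/2$.

*Step 1: a reference path.* Define functions of $\tau$ by

$$\alpha'=-\mu,\qquad\chi'=\alpha,\qquad\mu=m+\chi\|p\|^2,\qquad\alpha(0)=1,\quad\chi(0)=0.$$

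The quantity $\alpha^2+2m\chi+\chi^2\|p\|^2$ is constant. Since $2m=1-\|p\|^2$, this gives

$$\alpha^2=(1-\chi)(1+\chi\|p\|^2).$$

While $\alpha>0$, the function $\chi$ increases, stays below $1$, and satisfies $(\sqrt{1-\chi})'\le-\frac12$. So $\alpha$ has a first zero $\tau_*\le2$, and $\chi(\tau_*)=1$. On $[0,\tau_*]$, the functions $\alpha,\chi,\mu$ take values in $[0,1]$. Put

$$r(\tau)=(\alpha u_0,\ \beta\mu u_0,\ \chi p),\qquad g=\big(0,\ (1-\beta^2\|p\|^2)u_0,\ -\beta p\big).$$

The vectors $r,r',r''$ have norm at most $2$, and $\|g\|\le1$. Direct calculation gives

$$\Gamma r-\beta r'=\alpha g,\qquad\langle g,r\rangle=\beta m-\beta^3\mu\|p\|^2\ge\theta_i-2\beta^2. \tag{13}$$

Let $t_*=\lfloor\tau_*/(\beta\omega)\rfloor$. Then $\omega t_*\le2/\beta$ and $t_*\le L/\beta$. Set $r_t=r(\beta\omega t)$ and $\alpha_t=\alpha(\beta\omega t)$. Taylor's formula and (13) yield

$$Br_t-r_{t+1}=\omega\alpha_tg+e_t,\qquad\|e_t\|\le2\omega^2\qquad(t<t_*). \tag{14}$$

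*Step 2: the reference path is never folded.* The second block of $r_t$ has norm at most $\beta$. By (8) and (9), with $\mu$ and $\chi$ evaluated at $\beta\omega t$,

$$\langle h_j,\widehat U^tr_t\rangle=\beta\mu\langle u_j,U^tu_0\rangle+\beta\langle E_j,\chi p\rangle+O(\beta^3).$$

We bound the right side in three cases.

- For $j=i$, it is at most $\beta(\mu-\chi\|p\|^2)+O(\beta^3)=\beta m_i+O(\beta^3)$.
- For $j\le K$ with $j\ne i$, it is at most $\beta m_j+O(\beta^3)$, by (C1), (7) and $\chi p\in S$.
- For $K<j\le J$, it is at most $\beta\max\{0,\langle E_j,p\rangle\}+O(\beta^3)$. Here $\langle E_j,p\rangle<1$, since $p$ is interior to $S$.

For small $\beta$, each bound is at most $\theta_j$. The other thresholds equal $\Theta\ge2\ge\|r_t\|$. Hence

$$\varphi(\widehat U^tr_t)=\widehat U^tr_t\qquad(t\le t_*). \tag{15}$$

*Step 3: the error in one iteration.* Put

$$a^t=\widehat U^{-t}v^t,\qquad f^t=\widehat U^{-t}\varphi(v^t),\qquad\delta_t=\|a^t-r_t\|^2.$$

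Then $a^{t+1}=Bf^t$ and $\|f^t-r_t\|\le3$. By (15) and the nonexpansiveness of $\varphi$, we have $\|f^t-r_t\|^2\le\delta_t$. By (14),

$$a^{t+1}-r_{t+1}=B(f^t-r_t)+(\omega\alpha_tg+e_t),$$

and the last bracket has norm at most $2\omega$. Expanding the square and using $\|B-I\|\le\omega$, we obtain

$$\delta_{t+1}\le\delta_t+2\omega\alpha_t\langle f^t-r_t,g\rangle+28\omega^2\qquad(t<t_*). \tag{16}$$

*Step 4: the aligned times control the inner product.* Let $\Delta_t=\|f^t-a^t\|$. Summing (6) with $\theta_0=\beta^2$ gives

$$\sum_{t\ge0}\Delta_t\le\frac1{2\beta^2}. \tag{17}$$

Also $\|f^{t+1}-f^t\|\le\Delta_{t+1}+\omega$.

Partition the nonnegative integers into consecutive blocks of length $T$, and let $I(t)$ be the block containing $t$. For $t<t_*$, this block lies in $[0,H]$, because $t_*+T\le2L/\beta$. By (C2), (8) and (9), it contains a time $t'$ with

$$\|\widehat U^{-t'}h_i-g\|=O(\beta^2).$$

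A folded vector satisfies every threshold inequality, so $\langle f^{t'},\widehat U^{-t'}h_i\rangle\le\theta_i$. Since $\|f^{t'}\|\le1$, it follows that $\langle f^{t'},g\rangle\le\theta_i+O(\beta^2)$. Together with (13), this gives

$$\langle f^t-r_t,g\rangle\le O(\beta^2)+\|f^t-f^{t'}\|\le O(\beta^2)+T\omega+\sum_{l\in I(t)}\Delta_l. \tag{18}$$

*Step 5: summation.* Insert (18) into (16), use $0\le\alpha_t\le1$, and sum over $t<t_*$. Each $\Delta_l$ occurs at most $T$ times, and $\delta_0=\beta^2m^2\le\beta^2$. By (17),

$$\delta_{t_*}\le\beta^2+2\omega t_*\big(O(\beta^2)+T\omega+14\omega\big)+\frac{\omega T}{\beta^2}=O(\beta),$$

because $\omega t_*\le2/\beta$ and $\omega\le T\omega\le\beta^3$.

Finally, $\|r_{t_*}-r(\tau_*)\|\le2\beta\omega$ and $\|r(\tau_*)-(0,0,p)\|\le\beta$. Since $\widehat U$ is orthogonal and fixes $(0,0,p)$,

$$\|v^{t_*}-(0,0,p)\|=\|a^{t_*}-(0,0,p)\|=O(\sqrt\beta).\qquad\square$$

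### B.4 PROOF OF LEMMA 3.1

We use the following theorem of Håstad (2001) on linear equations modulo two, written multiplicatively. For each fixed $\eta>0$, a Boolean formula can be transformed in polynomial time into a system of equations $\zeta_a\zeta_{a'}\zeta_{a''}=\pm1$, each in three distinct $\pm1$-valued variables, with these properties:

- if the formula is satisfiable, some assignment satisfies at least a fraction $1-\eta$ of the equations;
- otherwise, no assignment satisfies more than a fraction $\frac12+\eta$.

*Proof. Step 1: the polynomials.* Apply this theorem to each $\psi_j$ with $\eta=\beta^4/8$. To each system add a copy on new variables, with all right sides negated. This preserves the optimal fraction, since negating all variables negates every left side. Then repeat all equations equally often, so that their number $\ell_j$ is a perfect square.

Take the $K$ systems on disjoint sets of variables, numbered $1,\dots,\nu$ altogether. Let $\sigma_e$ be the right side of equation $e$, and write $a\in e$ if variable $a$ occurs in it. With sums over the equations of system $j$, define

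$$P_j(\zeta)=\frac1{\ell_j}\sum_e\sigma_e\prod_{a\in e}\zeta_a,\qquad P_j^0(\zeta)=\frac1{\ell_j}\sum_e\prod_{a\in e}\zeta_a.$$

In each system, $\sum_e\sigma_e=0$. The polynomial $P_j$ is odd and multilinear, so its extreme values on $[-1,1]^\nu$ are attained at vertices. Thus $|P_j|\le2\eta$ on this cube if $\psi_j$ is unsatisfiable. If $\psi_j$ is satisfiable, then $P_j\ge1-2\eta$ at some vertex.

*Step 2: the clock.* Put

$$q=96K/\beta^4,\qquad T=q^\nu,\qquad H=8T/\beta^4.$$

For $a=1,\dots,\nu$, choose $\gamma_a$ such that $\mathsf R(\gamma_a/2)$ is rational and

$$|\gamma_a-2\pi q^{-a}|\le\frac1{qH}.$$

It suffices to approximate $\tan(\pi q^{-a}/2)$ to $O(\log(qH))$ bits, which takes polynomial time.

For an equation $e$ with variables $a,a',a''$, let

$$V_e=\mathsf R(\gamma_a/2)\otimes\mathsf R(\gamma_{a'}/2)\otimes\mathsf R(\gamma_{a''}/2).$$

Put $o=e_1\otimes e_1\otimes e_1\in\mathbb R^8$. For system $j$, define

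$$V_{(j)}=\bigoplus_eV_e,\qquad D_{(j)}=\bigoplus_e(Z\otimes Z\otimes Z),\qquad g_j=\ell_j^{-1/2}(o)_e,\qquad g_j'=\ell_j^{-1/2}(\sigma_eo)_e.$$

The vectors $g_j$ and $g_j'$ are rational, orthonormal and fixed by $D_{(j)}$. Set

$$V_0=\mathsf R(\pi/2)\otimes\bigotimes_{j=1}^KV_{(j)},\qquad D_0=Z\otimes\bigotimes_{j=1}^KD_{(j)},\qquad u_0=e_1\otimes\bigotimes_{j=1}^Kg_j.$$

Obtain $u_j$ from $u_0$ by replacing the factor $g_j$ with $g_j'$. Then $u_1,\dots,u_K$ are orthonormal and fixed by $D_0$, and $D_0V_0D_0=V_0^*$. Since $|\gamma_a|\le8/q$, we have $\|U+I\|\le24K/q\le\frac12$. So these data form a clock. Its dimension $2\prod_j(8\ell_j)$ and its encoding length are polynomial, because $K$ is fixed.

*Step 3: selection.* With $\zeta(t)=(\cos t\gamma_a)_{a\le\nu}$, the tensor structure gives

$$\langle U^tu_0,u_j\rangle=(-1)^tP_j(\zeta(t))\prod_{l\ne j}P_l^0(\zeta(t)). \tag{19}$$

Suppose that only $\psi_i$ is satisfiable. For $j\ne i$, the absolute value of (19) is at most $2\eta\le\beta^2$. This is (C1).

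Choose $\zeta^*\in\{\pm1\}^\nu$ with $P_i(\zeta^*)\ge1-2\eta$ and with all variables outside system $i$ equal to $1$. Then $P_l^0(\zeta^*)=1$ for $l\ne i$. Put

$$t_0=\sum_{a:\ \zeta_a^*=-1}q^a/2.$$

Since $4$ divides $q$, both $t_0$ and $T$ are even. In $t_0/q^a$, the terms with index greater than $a$ are integers, and those with index less than $a$ sum to at most $1/q$. The term with index $a$ is $\frac12$ if $\zeta_a^*=-1$ and is absent otherwise. Hence, for $t\in[0,H]$ with $t\equiv t_0\pmod T$,

$$|\cos t\gamma_a-\zeta_a^*|\le\frac{2\pi}q+\frac1q\le\frac8q\qquad(1\le a\le\nu).$$

The right side of (19) is an average of signed products of $3K$ such cosines. Therefore

$$\langle U^tu_0,u_i\rangle\ge1-2\eta-\frac{24K}q=1-\frac{\beta^4}2.$$

This gives $\|U^tu_0-u_i\|\le\beta^2$, which is (C2). $\square$
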